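# Online Kernel Learning with an Optimal Switching Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The online sparse kernel learning algorithm of Zhang et al. (2013) changes its classifier only when it adds a support vector. Its sparsity bound therefore also limits the number of changes, or *switches*. We ask how many switches are really needed. Consider the logit loss, a ball of radius $R$ in the space of a sufficiently rich kernel, and an arbitrary sequence of $T$ examples fixed in advance. We show that, for $1\le R^2\le S\le T$, the minimax regret with $S$ switches is

$$\Theta\Big(R\sqrt T+\frac{R^2T}{S}\ln^2\frac{2S}{R^2}\Big).$$

To our knowledge, the best previous dimension-free bound was $O(RT/\sqrt S)$. The key idea is to sample sums of gradients at many time scales, and to give short sums slightly more weight than long ones. The extra weight pays for the variance of the sampling. The same idea removes the dimension from the switching bounds for smooth convex losses on a ball. For smooth and strongly convex losses, it gives logarithmic regret with $O(\ln^3T)$ switches, where earlier bounds need about $\sqrt T$.

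## 1. Introduction

An online kernel learner sees examples $(\mathbf x_t,y_t)$, $t=1,\ldots,T$, one at a time, and predicts with classifiers $f_1,\ldots,f_T$. Its cost is usually measured by the number of support vectors. The Online Sparse Kernel Learning (OSKL) algorithm of Zhang et al. (2013) controls this number by keeping each example with probability proportional to the derivative of its loss.

OSKL has a second useful property: when it discards an example, its classifier stays the same. This matters whenever a new classifier has to be tested or copied to other machines before use. With $S$ switches in expectation, OSKL has regret $O(RT/\sqrt S)$ against the ball of radius $R$. This bound reaches the optimal $O(R\sqrt T)$ only when the classifier changes in a constant fraction of the rounds.

The focus of this work is whether support vectors and switches have to be equally numerous. Existing results suggest that little can be saved. The rate $T/\sqrt S$ is optimal against an adversary who sees the current classifier (Chen et al., 2020). Faster rates are known for sequences fixed in advance (Sherman & Koren, 2021; Agarwal et al., 2024), but they depend on the dimension, which is infinite for most kernels.

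In this paper, we show that the number of switches can be cut to about the square root of the number of support vectors. Our analysis establishes the following.

- The proposed algorithm keeps the regret and sparsity guarantees of OSKL. To come within a factor $1+\gamma$ of the best loss, it needs $O(R^2\gamma^{-1}\ln^2(1/\gamma))$ switches, in place of $O(R^2\gamma^{-2})$.
- Its tradeoff between regret and switches is optimal up to a constant factor, including the squared logarithm. The lower bound holds for arbitrary predictors with unlimited memory.
- The technique extends to general smooth convex losses in a Hilbert space. On a ball it gives regret $\widetilde O(\sqrt T+T/S)$ in every dimension. Under strong convexity, it reduces the number of switches needed for logarithmic regret from polynomial to polylogarithmic.

## 2. Related Work

**Online Sparse Kernel Learning** Sampling methods (Zhang et al., 2012; 2013), budget methods (Dekel et al., 2008; Li & Liao, 2024) and projection methods (Jézéquel et al., 2019) limit the number of examples used to represent the classifier. They do not treat switches as a separate resource. We take the derivative-based sampling, and assumptions **A1** and **A2** below, from Zhang et al. (2013).

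**Online Learning on a Switching Budget** Algorithms that rarely switch were first developed for linear losses and for experts (Kalai & Vempala, 2005; Geulen et al., 2010; Altschuler & Talwar, 2018). For convex losses and an adaptive adversary, the minimax regret is $\Theta(T/\sqrt S)$ (Chen et al., 2020).

For sequences fixed in advance and a fixed dimension $d$, Sherman and Koren (2021) obtain $O(\sqrt T+T/S)$ for convex losses, with a matching lower bound. They obtain $\widetilde O(1+T/S^2)$ for strongly convex losses. The best dependence on $d$ that we know for convex losses is $\widetilde O(\sqrt T+\sqrt d\,T/S)$ (Agarwal et al., 2023; 2024). The later of these two papers allows nonsmooth losses and any convex domain, but its bound does not improve on $T/\sqrt S$ once $d\ge S$. For i.i.d. data and smooth losses, mini-batching already gives $O(\sqrt T+T/S)$ in any dimension (Dekel et al., 2012).

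**Multiscale Methods** Splitting a running sum into dyadic blocks is standard in private counting (Dwork et al., 2010). Sampling the levels of a decomposition to obtain an unbiased estimate comes from multilevel Monte Carlo (Rhee & Glynn, 2015). Dyadic recursions for second moments are used in the study of dependent sums (Peligrad & Utev, 2005). Dekel et al. (2014) use a different multiscale process to prove a lower bound for bandits with switching costs. The new ingredients here are the level-dependent weights behind Lemma 1 and the label process of Lemma 2.

## 3. Lazy Online Sparse Kernel Learning by Multiscale Sampling (LOSKL)

We first fix the notation. Let $\kappa$ be a kernel with $\kappa(\mathbf x,\mathbf x)\le1$, and let $\mathcal H_\kappa$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$. Let $\mathcal B=\{f\in\mathcal H_\kappa:\|f\|\le R\}$, and let $\pi_{\mathcal B}$ be the projection onto $\mathcal B$.

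The sequence of examples is arbitrary, but it is fixed before the learner draws its random bits. In round $t$, the learner commits to $f_t$ and pays $\ell_t(f_t)=\ell(y_t,f_t(\mathbf x_t))$. A *switch* is a round with $f_{t+1}\ne f_t$. As usual, changes to the learner's internal state are not counted. The regret is $\sum_t\ell_t(f_t)-\min_{f\in\mathcal B}\sum_t\ell_t(f)$.

The loss $\ell(y,z)$ is non-negative, and it is convex and twice differentiable in $z$. For some $G_1,L>0$ and all $|z|\le R+1/L$, we assume

$$\mathbf{A1}\quad|\ell'|\le G_1,\qquad\quad\mathbf{A2}\quad|\ell'|\le L\ell,\qquad\quad\mathbf{A3}\quad\ell''\le L|\ell'|.$$

**Remark 1** For $y\in\{\pm1\}$, the logit loss $\ln(1+e^{-yz})$ satisfies all three assumptions with $G_1=L=1$. The exponential loss satisfies them with $L=1$ and $G_1=e^{R+1}$.

The algorithm groups its support vectors into *segments* of $M=2^J$ each, where $J\ge1$. For $0\le j\le J$, cut $\{1,\ldots,M\}$ into consecutive *blocks* of length $2^j$, and call $j=j(I)$ the *level* of such a block $I$. For $j<J$, the odd-numbered blocks of level $j$ are called *left* blocks. There are $1/q_j$ of them, where $q_j=2^{j+1}/M$.

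For $0\le i<M$, the binary expansion of $i$ splits $\{1,\ldots,i\}$ into left blocks of distinct levels. We denote this family by $\mathcal D(i)$. At each level $j<J$, we *mark* one left block uniformly at random, independently across levels. Given vectors $v_1,v_2,\ldots$, write $v_I=\sum_{i\in I}v_i$ and define

$$c_i=\sum_{I\in\mathcal D(i)}\omega_{j(I)}v_I,\qquad \hat c_i=\sum_{\substack{I\in\mathcal D(i)\\ I\text{ marked}}}\frac{\omega_{j(I)}}{q_{j(I)}}v_I,\qquad \omega_j=2-\frac{j+1}{J}.\tag{1}$$

Both vectors depend only on $v_1,\ldots,v_i$ and the marks, and $c_0=\hat c_0=0$.

---

**Algorithm 1** Lazy Online Sparse Kernel Learning (LOSKL)

**Input:** step size $\eta$, radius $R$, parameter $G\ge G_1$, and depth $J$

1. Set $a=\eta G$, $h=0$ and $i=0$. Draw the marks.
2. **for** $t=1,\ldots,T$ **do**
3. &emsp; Predict with $f_t=h+a\hat c_i$, and receive $(\mathbf x_t,y_t)$.
4. &emsp; Compute $d_t=\ell'(y_t,w_t(\mathbf x_t))$, where $w_t=h+ac_i$.
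5. &emsp; Draw $Z_t\in\{0,1\}$ with $\Pr(Z_t=1)=|d_t|/G$.
6. &emsp; If $Z_t=1$, increase $i$ by one and set $v_i=-\mathrm{sgn}(d_t)\kappa(\mathbf x_t,\cdot)$.
7. &emsp; If $i=M$, replace $h$ by $\pi_{\mathcal B}\big(h+a(v_1+\cdots+v_M)\big)$, set $i=0$, and draw new marks.
8. **end for**

---

If every weight $\omega_j$ were $1$, the auxiliary classifier $w_t$ would be OSKL with delayed projections. The classifier $f_t$ is an unbiased estimate of $w_t$ that rarely changes. Its variance is large only when the block sums are large, that is, when consecutive gradients agree. On such data, giving recent gradients extra weight reduces the loss, and the weights in (1) make this reduction cover the variance.

As in OSKL, a round costs one kernel evaluation per support vector. All the $f_t$, and hence their average, are built from the same $N=\sum_tZ_t$ support vectors.

**Theorem 1.** *Assume* **A1**–**A3**. *Fix $\gamma\in(0,1/8]$, set $\eta=\gamma/(LG)$, and let $J$ be the largest integer with $J2^J\le1/(4\gamma)$. Fix $f_*\in\mathcal B$ and let $\mathcal L_*=\sum_t\ell_t(f_*)$. Then Algorithm 1 satisfies*

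$$\mathrm E\sum_{t=1}^T\ell_t(f_t)\le\Lambda:=\frac1{1-\gamma}\Big(\mathcal L_*+\frac{R^2}{2\eta}\Big),\qquad \mathrm EN\le\frac LG\Lambda.\tag{2}$$

*On every run, $\|f_t\|\le R+1/(4L)$ for all $t$, and the number of switches is at most*

$$2J+32\gamma J^2N,\qquad\text{where }J\le\log_2(1/\gamma).\tag{3}$$

*Moreover, let $D=2R+1/L$. With probability at least $1-3\delta$,*

$$\sum_{t=1}^T\ell_t(f_t)\le\frac1{1-2\gamma}\Big(\mathcal L_*+\frac{R^2}{2\eta}+\frac{4D^2}\eta\ln\frac1\delta\Big)+\frac{12G}L\ln\frac T\delta\ln\frac1\delta.\tag{4}$$

**Remark 2** Take the logit loss, $R\ge1$ and $G=\max\{1,\gamma^2\mathcal L_*/R^2\}$. In expectation, the loss is at most $(1+O(\gamma))\mathcal L_*+O(R^2/\gamma)$ with $O(R^2/\gamma^2)$ support vectors, as for OSKL. The number of switches, however, is only $O(R^2\gamma^{-1}\ln^2(1/\gamma))$. If $\mathcal L_*\ge64R^2$, the choice $\gamma=R/\sqrt{\mathcal L_*}$ gives regret $O(R\sqrt{\mathcal L_*})$ with $O(R\sqrt{\mathcal L_*}\ln^2\mathcal L_*)$ switches, in place of $O(\mathcal L_*)$.

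We next examine whether fewer switches could suffice. Call $\kappa$ *rich* if, for every $d$, there are $d$ points whose Gram matrix has all eigenvalues at least $1/2$. The Gaussian kernel on the real line is rich, as is the linear kernel on the unit ball of $\ell_2$.

**Theorem 2.** *Let $\ell$ be the logit loss, and let $S$ and $T$ be integers with $1\le R^2\le S\le T$. Define*

$$\Psi=R\sqrt T+\frac{R^2T}S\log_2^2\frac{2S}{R^2}.$$

*The following statements hold with absolute constants.*

- *For every kernel, there is a learner that never makes more than $S$ switches and has expected regret $O(\Psi)$ on every sequence. Its classifiers have norm at most $R+1/4$.*
- *Let $\kappa$ be rich. Any learner that makes at most $S$ switches in expectation on every sequence has expected regret $\Omega(\Psi)$ on some sequence. This holds even if the $f_t$ may be arbitrary functions.*

In particular, $\Theta\big(R\sqrt T\ln^2(2T/R^2)\big)$ switches are necessary and sufficient for regret $O(R\sqrt T)$.

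## 4. Analysis

In this section, we prove the two theorems. We start with the inequality on which all the upper bounds rest.

### 4.1. The Multiscale Inequality

Define

$$Q_i=\sum_{I\in\mathcal D(i)}\frac{\omega_{j(I)}^2}{q_{j(I)}}\|v_I\|^2.$$

**Lemma 1.** *Let $v_1,\ldots,v_M$ be fixed vectors in a Hilbert space, and take expectations over the marks.*

*(a) We have $\mathrm E\hat c_i=c_i$, $\mathrm E\|\hat c_i-c_i\|^2\le Q_i$ and $\|c_i\|^2\le2Q_i$.*

*(b) If $v_1,\ldots,v_i$ have norm at most $b$, then $c_i$, $\hat c_i$ and $\hat c_i-c_i$ have norm at most $MJb$, and $Q_i\le2M^2b^2$.*

*(c) We have*

$$\sum_{i=1}^M\langle v_i,c_{i-1}\rangle\ge\frac12\Big\|\sum_{i=1}^Mv_i\Big\|^2-\sum_{i=1}^M\|v_i\|^2+\frac1{4MJ}\sum_{i=1}^MQ_{i-1}.\tag{5}$$

*Proof.* (a) The blocks in $\mathcal D(i)$ have distinct levels, so they are marked independently, with probabilities $q_j$. This gives the mean and the variance bound. The last claim follows from the Cauchy–Schwarz inequality and $\sum_jq_j\le2$.

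(b) Since $1\le\omega_j\le2$, a block contributes at most $2\cdot2^jb/q_j=Mb$ to the norm of each of the three vectors. It contributes at most $2M2^jb^2$ to $Q_i$. Summing over the levels gives the claims.

(c) Let $V_j$ be the sum of $\|v_I\|^2$ over all blocks of level $j$. For a left block $I$, let $I^+$ be the next block of the same level. Then $I\in\mathcal D(i-1)$ if and only if $i\in I^+$. Also,

$$2\langle v_I,v_{I^+}\rangle=\|v_{I\cup I^+}\|^2-\|v_I\|^2-\|v_{I^+}\|^2.$$

Grouping the terms by level and summing by parts, we get

$$\sum_{i=1}^M\langle v_i,c_{i-1}\rangle=\sum_{j<J}\frac{\omega_j}2(V_{j+1}-V_j)=\frac{V_J}2-V_0+\frac1{2J}\sum_{j<J}V_j.$$

A left block of level $j$ appears in exactly $2^j$ of the families $\mathcal D(i-1)$. Hence

$$\sum_{i=1}^MQ_{i-1}\le\sum_{j<J}\frac{4\cdot2^j}{q_j}V_j=2M\sum_{j<J}V_j.$$

The last two displays prove (5). ∎

If a segment ends after $r<M$ vectors, we set the remaining ones to zero. Since $Q_i\ge0$, inequality (5) then holds with every sum restricted to $i\le r$.

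### 4.2. Proof of Theorem 1

The parameters satisfy $aL=\gamma$ and

$$aMJ\le\frac1{4L}.\tag{6}$$

Since $h\in\mathcal B$ and $\|v_i\|\le1$, Lemma 1(b) gives the bound on $\|f_t\|$.

**Switches.** Inside a segment, $f_t$ changes only when a marked block enters or leaves $\mathcal D(i)$. Each of the $J$ marked blocks enters at most once, and the one at level $J-1$ stays until the segment ends. Counting the update of $h$, a segment has at most $2J$ switches. The total is at most $2J(1+N/M)$. The maximality of $J$ gives $1/M<8\gamma(J+1)\le16\gamma J$, which proves (3).

**Bounds in expectation.** The sequences $w_t$, $d_t$ and $Z_t$ do not depend on the marks. We may therefore condition on $Z=(Z_1,\ldots,Z_T)$ and apply Lemma 1.

Let $Q_{(t)}$ be the value of $Q_i$ at the start of round $t$, and define

$$b_t=f_t(\mathbf x_t)-w_t(\mathbf x_t),\qquad\Delta_t=La^2|d_t|Q_{(t)}.$$

Lemma 1 and (6) give $\mathrm E[b_t\mid Z]=0$, $\mathrm E[b_t^2\mid Z]\le a^2Q_{(t)}$ and $|b_t|\le1/(4L)$. By **A3** and Grönwall's inequality, $|\ell'|\le e^{1/4}|d_t|\le\frac43|d_t|$ between $w_t(\mathbf x_t)$ and $f_t(\mathbf x_t)$. Using **A3** again,

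$$|\ell_t(f_t)-\ell_t(w_t)|\le\tfrac43|d_tb_t|,\qquad\ell_t(f_t)-\ell_t(w_t)\le d_tb_t+\tfrac23L|d_t|b_t^2.\tag{7}$$

Thus $\mathrm E[\ell_t(f_t)\mid Z]\le\ell_t(w_t)+\frac23\Delta_t$, and it is enough to bound

$$U=\sum_t\big(\ell_t(w_t)+\Delta_t\big).$$

By convexity,

$$U-\mathcal L_*\le\sum_t|d_t|Y_t,\qquad\text{where }Y_t=\mathrm{sgn}(d_t)(w_t-f_*)(\mathbf x_t)+La^2Q_{(t)}.\tag{8}$$

Consider a segment that starts from $h$, and let $h'=\pi_{\mathcal B}(h+a\sum_iv_i)$. Projection does not increase the distance to $f_*$, so

$$\sum_i\langle v_i,f_*-h\rangle\le\frac{\|h-f_*\|^2-\|h'-f_*\|^2}{2a}+\frac a2\Big\|\sum_iv_i\Big\|^2.$$

Subtracting $a$ times (5) cancels the last term and gives

$$\sum_i\Big(\langle v_i,f_*-h-ac_{i-1}\rangle+\frac{aQ_{i-1}}{4MJ}\Big)\le\frac{\|h-f_*\|^2-\|h'-f_*\|^2}{2a}+a\sum_i\|v_i\|^2.\tag{9}$$

By (6), $La^2\le a/(4MJ)$. The left side of (9) is therefore at least the sum of $Z_tY_t$ over the segment. Adding over the segments, we have on every run

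$$\sum_tZ_tY_t\le\frac{R^2}{2a}+aN.\tag{10}$$

Both $d_t$ and $Y_t$ are determined by $Z_1,\ldots,Z_{t-1}$, and $GZ_t$ has conditional mean $|d_t|$. Hence (8) and (10) yield

$$\mathrm E\sum_t\ell_t(f_t)\le\mathrm EU\le\mathcal L_*+\frac{R^2}{2\eta}+a\,\mathrm E\sum_t|d_t|.\tag{11}$$

By **A2**, $\sum_t|d_t|\le LU$. This gives $\mathrm EU\le\Lambda$ and $G\,\mathrm EN=\mathrm E\sum_t|d_t|\le L\Lambda$, which proves (2).

**Bound with high probability.** We use a standard form of Freedman's inequality, which follows from $e^x\le1+x+x^2$ for $x\le1$. If $X_k\le b$ are martingale differences and $0<\zeta\le1/b$, then with probability at least $1-\delta$,

$$\sum_kX_k\le\zeta\sum_k\mathrm E[X_k^2\mid\text{past}]+\frac1\zeta\ln\frac1\delta.\tag{12}$$

First, take $X_t=(|d_t|-GZ_t)(Y_t-a)$. Lemma 1(b) and (6) give $|Y_t-a|\le D$. So $|X_t|\le GD$, and its conditional variance is at most $G|d_t|D^2$. Apply (12) with $\zeta=\eta/D^2$, which is allowed because $a\le D$. Together with (8) and (10), this gives

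$$U\le\mathcal L_*+\frac{R^2}{2\eta}+2\gamma U+\frac{D^2}\eta\ln\frac1\delta.\tag{13}$$

Second, let $W$ be the largest value of $\sum_t|d_t|$ over the rounds of a single segment. From any fixed starting round, $\exp\sum_t(|d_t|/(2G)-Z_t)$ is a supermartingale. By Ville's maximal inequality and a union bound over starting rounds, with probability at least $1-\delta$,

$$W\le2G\big(M+\ln(T/\delta)\big).\tag{14}$$

Third, condition on $Z$, and let $X_k$ be the sum of $\ell_t(f_t)-\ell_t(w_t)$ over segment $k$. These variables are independent. By (7) and the Cauchy–Schwarz inequality,

$$|X_k|\le\frac W{3L},\qquad\mathrm E[X_k\mid Z]\le\frac23\sum_t\Delta_t,\qquad\mathrm E[X_k^2\mid Z]\le\frac{2W}L\sum_t\Delta_t,$$

where the sums run over the segment. If $W=0$, every $X_k$ vanishes. Otherwise, apply (12) to $X_k-\mathrm E[X_k\mid Z]$ with $\zeta=L/(6W)$. In either case, with probability at least $1-\delta$,

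$$\sum_t\ell_t(f_t)\le U+\frac{6W}L\ln\frac1\delta.\tag{15}$$

Since $12GM/L\le3/(\eta L^2)\le3D^2/\eta$, the bounds (13)–(15) imply (4). ∎

### 4.3. The Upper Bound in Theorem 2

Write $s=S/R^2$ and $\Gamma=\log_2(2s)$. Set $\gamma=\max\{R/\sqrt T,\ 65\Gamma^2/s\}$, so that $\gamma T\le65\Psi$. If $\gamma>1/8$, the zero classifier has regret at most $T\ln2\le8\gamma T$.

Otherwise, run Algorithm 1 as in Theorem 1 with $G=\gamma^2T/R^2\ge1$. Then $\eta=R^2/(\gamma T)$, and (11) bounds the expected regret by $3\gamma T/2$. To enforce the budget, replace the $S$-th switch, if it occurs, by a permanent switch to the zero classifier. This adds at most $T\ln2$ to the loss.

The count $N$ is stochastically dominated by a binomial variable with mean $T/G=R^2/\gamma^2$. By Chebyshev's inequality, $N\le2R^2/\gamma^2$ with probability at least $1-\gamma^2$. Also $J\le\log_2(1/\gamma)\le\Gamma$. On this event, (3) bounds the number of switches by

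$$2J+\frac{64R^2J^2}\gamma<\frac{65R^2\Gamma^2}\gamma\le S,$$

so the $S$-th switch does not occur. The expected regret is at most $3\gamma T/2+\gamma^2T\ln2\le2\gamma T$. ∎

### 4.4. The Lower Bound Without the Logarithm

Define the *gain* of a prediction $z$ as

$$\ln2-\ell(y,z)=yz/2-\ln\cosh(z/2).$$

The regret is the gain of the best comparator minus the gain of the learner. We use $\ln\cosh(z/2)\le z^2/8$ and, for $|\nu|\le1$,

$$\sup_z\Big(\frac{\nu z}2-\ln\cosh\frac z2\Big)=\frac{(1+\nu)\ln(1+\nu)+(1-\nu)\ln(1-\nu)}2\le\nu^2.\tag{16}$$

It suffices to bound the average regret over a random sequence drawn independently of the learner. Our sequences consist of $d$ *phases* of $n$ rounds, and each phase repeats its own input point. The remaining $T-dn$ rounds use one more point with independent fair labels, on which the learner's expected gain is at most zero.

We choose these $d+1$ points as in the definition of a rich kernel. Any values $u_i$ at these points are then interpolated by a function of squared norm at most $2\sum_iu_i^2$. So $\mathcal B$ contains a function that vanishes at the extra point and takes any prescribed values $\pm u$ at the others, where $u=R/\sqrt{2d}$.

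In this subsection, each phase repeats a single independent fair label, and $d\ge R^2$. Since $u\le1$, the comparator gains at least

$$dn\big(u/2-u^2/8\big)\ge nR\sqrt d/4.$$

For $d=T$ and $n=1$, the learner's expected gain is at most zero. The regret is then at least $R\sqrt T/4$.

Now let $d=\lceil(24S/R)^2\rceil$, so that $\sqrt d\le25S/R$. If $d>T$, then $R^2T/S\le25R\sqrt T$. Otherwise, take $n=\lfloor T/d\rfloor$. Condition on the history up to the first prediction $z$ of a phase, and let $p$ be the probability of a switch inside that phase. Losses are non-negative and $\ell(y,z)\le\ln2+|z|$. So the expected loss in the phase is at least

$$n\big(\ln2+\ln\cosh(z/2)-p(\ln2+|z|)\big).$$

If $p\le1/2$, then (16) bounds the expected gain by $n(p\ln2+4p^2)\le3np$. If $p>1/2$, the gain is at most $n\ln2\le3np$. The learner's total expected gain is thus at most $3nS\le nR\sqrt d/8$. The regret is at least $nR\sqrt d/8\ge R^2T/(400S)$.

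We have proved a lower bound of $\Omega(R\sqrt T+R^2T/S)$.

### 4.5. The Lower Bound With the Logarithm

To gain the factor $\Gamma^2$, we give the labels a small drift at each of $J$ time scales. The drifts are correlated, so they add up for a comparator chosen in hindsight. A constant prediction chosen in advance can profit only from the scales close to the time for which it is held.

Call a maximal run of equal predictions a *piece*.

**Lemma 2.** *Let $k,J\ge1$ be integers, let $n=2^Jk$, and let $0<\theta\le\sqrt k/4$. There is a random sequence $y_1,\ldots,y_n\in\{\pm1\}$ with the following properties.*

*(a) $\mathrm E\big|\sum_ty_t\big|\ge\theta J\sqrt n/\pi$.*

*(b) The expected gain of any randomized online forecaster is at most $100\theta^2$ times its expected number of pieces.*

*Proof.* Let $\rho_1,\ldots,\rho_n$ be independent standard Gaussian variables. For each $m\in\{k,2k,\ldots,2^{J-1}k\}$, cut $\{1,\ldots,n\}$ into intervals of length $2m$. For such an interval $I$, let $\sigma_I$ be the sign of the sum of $\rho_t$ over its first half. Set $\mu_t^{(m)}=0$ on the first half of $I$, and $\mu_t^{(m)}=\sigma_I/\sqrt m$ on the second half. Define

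$$\mu_t=\theta\sum_m\mu_t^{(m)}.$$

Then $|\mu_t|\le\theta k^{-1/2}/(1-2^{-1/2})\le1$, and $\mu_t$ depends only on $\rho_1,\ldots,\rho_{t-1}$. Given $\rho$, draw the labels independently with means $\mu_t$.

(a) Let $\sigma=\mathrm{sgn}\sum_t\rho_t$. The signs of two centered jointly Gaussian variables with correlation $r$ have expected product $\frac2\pi\arcsin r$. Hence $\mathrm E[\sigma\sigma_I]\ge\frac2\pi\sqrt{m/n}$ when $|I|=2m$, and

$$\mathrm E\Big|\sum_ty_t\Big|\ge\mathrm E\Big[\sigma\sum_t\mu_t\Big]\ge\theta\sum_m\frac n{2m}\cdot\sqrt m\cdot\frac2\pi\sqrt{\frac mn}=\frac{\theta J\sqrt n}\pi.$$

(b) Let $\mathcal F_t$ be generated by the forecaster's random bits and by the $\rho$'s and $y$'s up to round $t$. The prediction $z_t$ is $\mathcal F_{t-1}$-measurable, and $\mathrm E[y_t\mid\mathcal F_{t-1}]=\mu_t$. Moreover, $\rho_t,\ldots,\rho_n$ are independent of $\mathcal F_{t-1}$.

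Suppose that a piece starts in round $t_0$, and write $\mathrm E'$ for expectation given $\mathcal F_{t_0-1}$. For $t\ge t_0$, let $A_t$ be the indicator that $z_{t_0}=\cdots=z_t$. This sequence is non-increasing, and $A_t$ is $\mathcal F_{t-1}$-measurable. Let $\tau=\mathrm E'\sum_{t\ge t_0}A_t\ge1$ be the expected length of the piece. We claim that

$$\Big|\mathrm E'\sum_{t\ge t_0}A_t\mu_t^{(m)}\Big|\le\min\Big\{\frac\tau{\sqrt m},\ 2\sqrt m\Big\}.\tag{17}$$

The first bound follows from $|\mu_t^{(m)}|\le1/\sqrt m$. For the second, the interval containing $t_0$ contributes at most $\sqrt m$ in absolute value. In each later interval $I$, replace $A_t$ by its value in the first round of $I$. This alters at most one interval, so it changes the sum by at most $\sqrt m$. After the replacement, each later interval contributes zero in expectation, because $\sigma_I$ is a fair sign independent of everything before $I$. This proves (17).

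Now sum (17) over $m$, using $2\sqrt m$ for $m\le\tau/2$ and $\tau/\sqrt m$ otherwise. The two geometric series give

$$\Big|\mathrm E'\sum_{t\ge t_0}A_ty_t\Big|\le\frac{2\theta\sqrt{2\tau}}{1-2^{-1/2}}\le10\theta\sqrt\tau.$$

Write the expectation on the left as $\nu\tau$, where $|\nu|\le1$. By (16), the expected gain of the piece is

$$\tau\big(\nu z_{t_0}/2-\ln\cosh(z_{t_0}/2)\big)\le\tau\nu^2\le100\theta^2.$$

The event that a piece starts in round $t_0$ belongs to $\mathcal F_{t_0-1}$. Summing over $t_0$ proves (b). ∎

We can now finish the proof of Theorem 2. Section 4.4 gives $\Omega(\Psi)$ unless both $\Gamma\ge400$ and $R^2T\Gamma^2/S>R\sqrt T$, so assume these two inequalities. The second one implies $T/S>s/\Gamma^4$. Let $J=\lfloor\Gamma/3\rfloor$. Then $J\ge\Gamma/4\ge100$, and

$$2^J\le(2s)^{1/3}\le s/\Gamma^4\le T/S.$$

Use $d=S$ phases, so that $u^2=1/(2s)$, and set

$$k=\Big\lfloor\frac T{S2^J}\Big\rfloor,\qquad n=2^Jk\ge\frac T{2S},\qquad\theta=\frac{uJ\sqrt n}{800\pi}.$$

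Since $J^22^J\le s$, we have $\theta\le\sqrt k/4$. Label the phases by independent copies of the sequence in Lemma 2.

The phases contain at most $2S$ pieces in expectation: one per phase and at most one per switch. By Lemma 2(b), with the earlier phases treated as random bits, the learner's expected gain is at most $200S\theta^2$. The comparator takes the value $u\,\mathrm{sgn}\sum_ty_t$ in each phase. By Lemma 2(a), the expected regret is at least

$$S\Big(\frac{u\theta J\sqrt n}{2\pi}-\frac{nu^2}8-200\theta^2\Big)=Snu^2\Big(\frac{J^2}{3200\pi^2}-\frac18\Big)\ge\frac{R^2T}{4S}\cdot\frac{J^2}{60000}.$$

Since $J\ge\Gamma/4$, this is $\Omega(\Psi)$. ∎

**Remark 3** Both randomization and smoothness are needed. Against a deterministic learner, start a new phase at every switch, with a label $y$ such that $yf_t(\mathbf x)\le0$. The learner gains nothing, while the comparator gains $\Omega(RT/\sqrt S)$. An adaptive adversary can do the same to any learner that never exceeds $S$ switches (cf. Chen et al., 2020).

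For the absolute loss and $T\ge4S$, use $4S$ phases, each repeating a fair label $\pm u$. In expectation, at least $2S$ phases start with an error of at least $u$, and at most $S$ of them contain a switch. The regret is again $\Omega(RT/\sqrt S)$.

## 5. General Smooth Losses

Lemma 1 does not use the form of the loss. In this section, $F_1,\ldots,F_T$ are convex functions on a Hilbert space, fixed in advance, and $T\ge2$. Their gradients are $\beta$-Lipschitz, and have norm at most $G_1$ on the ball $\mathcal B$ of radius $R$. Regret is measured against $\mathcal B$.

**Theorem 3.** *(a) For $1\le S\le T$, there is a learner that plays only points of $\mathcal B$, makes at most $S$ switches, and has expected regret*

$$O\Big(G_1R\sqrt{T\ln T}+(G_1R+\beta R^2)\frac{T\ln^3T}S\Big).$$

*(b) If every $F_t$ is also $\lambda$-strongly convex, there is a learner that makes $O\big((\beta/\lambda)\ln^3T\big)$ switches and has expected regret at most $8G_1^2(1+\ln T)/\lambda$. Its points lie within distance $G_1/(3\beta)$ of $\mathcal B$.*

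Part (a) matches the $\Omega(T/S)$ lower bound of Sherman and Koren (2021) up to logarithms, in every dimension. It also shows that the classifiers in Theorem 2 can be kept inside $\mathcal B$, at the price of logarithmic factors.

In both proofs, every round supplies one vector $v_i$, computed from $g_t=\nabla F_t(w_t)$. The auxiliary points $w_t$ are therefore deterministic, and $\mathrm Ef_t=w_t$. Smoothness gives

$$\mathrm EF_t(f_t)\le F_t(w_t)+\tfrac\beta2\mathrm E\|f_t-w_t\|^2.\tag{18}$$

*Proof of (a).* By scaling, we may assume $R=1$. If $S<4\log_2(2T)$, playing $0$ throughout satisfies the bound. Otherwise, let $M=2^J$ be the smallest power of two with $M\ge4T\log_2(2T)/S$. Then $1\le J\le\log_2(2T)$, and segments of length $M$ produce at most $2J(1+T/M)\le S$ switches.

To stay inside $\mathcal B$, we use a self-concordant barrier, as Abernethy et al. (2008) do for bandits. Let $\Phi(f)=-\ln(1-\|f\|^2)$, let $B_\Phi$ be its Bregman divergence, and write $\|v\|_h^2=\langle v,\nabla^2\Phi(h)v\rangle$. We need two standard facts (Nesterov, 2004, Section 4.1). If $\|h\|<1$ and $r=\|h'-h\|_h$, then:

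- $r<1$ implies $\|h'\|<1$;
- $B_\Phi(h',h)\ge r-\ln(1+r)$ whenever $\|h'\|<1$.

Both facts involve only the span of $h$ and $h'$, so they hold in any Hilbert space.

Let $\eta\le1/(4MJ(G_1+\beta))$, and start from $h=0$. In each segment, put $P=\nabla^2\Phi(h)^{-1/2}$, which has norm at most $1$. In the $i$-th round of the segment, set

$$w_t=h+2\eta Pc_{i-1},\qquad f_t=h+2\eta P\hat c_{i-1},\qquad v_i=-Pg_t.$$

By induction and Lemma 1(b), $\|v_i\|\le G_1$, and both $\|w_t-h\|_h$ and $\|f_t-h\|_h$ are at most $1/2$. So $w_t,f_t\in\mathcal B$. At the end of the segment, move to the point $h'$ with $\nabla\Phi(h')=\nabla\Phi(h)-\eta\sum_tg_t$.

Let $\xi=\eta\|\sum_iv_i\|\le1/4$. For $\|f\|<1$, the three-point identity for $B_\Phi$ gives

$$\eta\sum_t\langle g_t,h-f\rangle\le B_\Phi(f,h)-B_\Phi(f,h')+\sup_{r\ge0}\big(\xi r-r+\ln(1+r)\big).$$

The supremum equals $-\xi-\ln(1-\xi)$, which is at most $\xi^2$. By (5),

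$$\sum_t\langle g_t,w_t-h\rangle=-2\eta\sum_i\langle v_i,c_{i-1}\rangle\le-\frac{\xi^2}\eta+2\eta\sum_i\|v_i\|^2-\frac\eta{2MJ}\sum_iQ_{i-1}.$$

The variance terms in (18) sum to at most $2\beta\eta^2\sum_iQ_{i-1}$, which the last term absorbs. Using convexity and adding over the segments,

$$\mathrm E\sum_t\big(F_t(f_t)-F_t(f)\big)\le\Phi(f)/\eta+2\eta G_1^2T.$$

For $f_*\in\mathcal B$, take $f=(1-1/T)f_*$. This changes the total loss by at most $G_1$, and $\Phi(f)\le\ln T$. Choosing $\eta=\min\{G_1^{-1}\sqrt{\ln T/T},\ 1/(4MJ(G_1+\beta))\}$ proves (a). ∎

*Proof of (b).* Let $K=12(\beta/\lambda)\log_2T$ and $t_0=0$. For segment $k$, let $M=2^J$ be the largest power of two not exceeding $\max\{1,t_{k-1}/K\}$. The segment ends in round $t_k=\min\{T,t_{k-1}+M\}$ and uses $a=2/(\lambda t_k)$. These choices give $aMJ\beta\le1/6$. Starting from $h=0$, set

$$w_t=h+ac_{i-1},\qquad f_t=h+a\hat c_{i-1},\qquad v_i=-g_t,\qquad h'=\pi_{\mathcal B}\Big(h+a\sum_iv_i\Big).$$

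When $M=1$, we have $f_t=w_t=h$, and (9) holds with the $Q$ term omitted.

If the earlier gradients in the segment have norm at most $2G_1$, Lemma 1(b) places $w_t$ and $f_t$ within $G_1/(3\beta)$ of $h$. By induction, $\|g_t\|\le2G_1$ in every round. Strong convexity and $\|c_{i-1}\|^2\le2Q_{i-1}$ give

$$F_t(w_t)-F_t(f_*)\le\langle g_t,w_t-f_*\rangle-\frac\lambda4\|h-f_*\|^2+\lambda a^2Q_{i-1}.$$

After adding (18), the coefficient of $Q_{i-1}$ is at most $\frac32\beta a^2$. For $M\ge2$, this is at most $a/(4MJ)$. By (9), the expected regret in segment $k$ is at most

$$\frac{\lambda t_{k-1}}4\|h-f_*\|^2-\frac{\lambda t_k}4\|h'-f_*\|^2+\frac{8G_1^2}\lambda\cdot\frac{t_k-t_{k-1}}{t_k}.$$

Summing over $k$ gives the regret bound. Every segment but the last satisfies $t_k\ge(1+1/(2K))t_{k-1}$, and $t_1=1$. So there are $O(K\ln T)$ segments, each with $O(\ln T)$ switches. ∎

**Remark 4** For the square loss $\|f-y_t\|^2$ with $y_t\in\mathcal B$, projecting $f_t$ onto $\mathcal B$ adds neither loss nor switches. Thus $O(\ln^3T)$ switches give regret $O(R^2\ln T)$ without leaving the ball.

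Conversely, $\Omega(\ln^2T)$ switches are needed even on $[-1,1]$. Lemma 2(b) also holds for the gain $2yz-z^2$, because $\sup_z(2\nu z-z^2)=\nu^2$. The best constant gains $(\sum_ty_t)^2/T$. Taking $T=4^J$, $k=2^J$ and $\theta^2=k/16$ shows that the expected regret with $S$ switches is at least $\frac{\sqrt T}{16}\big(J^2/\pi^2-100(S+1)\big)$.

## 6. Conclusion

We separated two quantities that coincide in OSKL: the number of support vectors and the number of switches. Sampling at many time scales keeps the regret and sparsity guarantees while making switches almost quadratically rarer. For the logit loss, the resulting tradeoff is optimal up to a constant factor. The results are theoretical, and we have not optimized the constants or run experiments.

Two gaps remain, both logarithmic. We do not know whether staying exactly inside $\mathcal B$ must cost the extra factors in Theorem 3(a). For the square loss, the number of switches needed for logarithmic regret lies between $\ln^2T$ and $\ln^3T$.
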